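\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\proof}{\par{\it Proof}. \ignorespaces}
\newcommand{\eproof}{\hfill$\square$\par\medskip}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\lam{\lambda}
\def\Lam{\Lambda}
\def\diag{\mathrm{diag}}
\def\rank{\mathrm{rank}}
\def\dist{\mathrm{dist}}
\def\re{\mathrm{Re}\,}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\sa{\mathsf{a}}
\def\sbb{\mathsf{b}}

\title{Superexponentially small decay rates and the limits of rank-based deflation in damped mass-spring chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
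\maketitle

\begin{abstract}
The purely imaginary eigenvalues of a damped mass-spring system are characterized by a rank condition, which is also the first step in their structure-preserving deflation. We study how close a non-imaginary eigenvalue can be to the imaginary axis for a chain of $n$ masses with one damper. For all large $n$ we show that there is a chain with unit springs and at most $n$ masses, each equal to $1$ or $2$, that is asymptotically stable for every positive viscosity, while its decay rate never exceeds $\exp(-cn^{3/2}/\sqrt{\log n})$. For chains in which springs to the ground are allowed, and whose mass-normalized coefficients are fractions of height at most $h$, we show that the least positive decay rate is $h^{-\Theta(n^2)}$, provided that $h\ge 2n^4$. On these chains the rank condition is equally hard to resolve by a tolerance. As a by-product we obtain symmetric tridiagonal $0$--$1$ matrices with superexponentially small nonzero eigenvalue gaps.
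\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the eigenvalues of
\begin{equation}\label{qep}
P(\lam):=\lam^2M+\lam D+K,\qquad M>0,\quad D\ge 0,\quad K>0,
\end{equation}
where the $n\times n$ Hermitian matrices $M$, $D$, $K$ describe the masses, dampers and springs of a vibrating system, see \cite{Ves11}. The spectrum $\Lam(P)$ lies in the closed left half plane, and the system is asymptotically stable if and only if its \emph{decay rate}
\[
\alpha(P):=\min\{-\re\lam:\lam\in\Lam(P)\}
\]
is positive. Alam, Mehrmann and Truhar \cite{AlaMT25} have given structure-preserving methods that deflate the critical eigenvalues of such problems, namely $0$, $\infty$ and those on the imaginary axis. With $P_0(\lam):=\lam^2M+K$ and real $\omega\neq0$, they show in \cite[Section~4]{AlaMT25} that
\begin{equation}\label{ranktest}
i\omega\in\Lam(P)\quad\Longleftrightarrow\quad \rank\begin{bmatrix}P_0(i\omega)&D\end{bmatrix}<n .
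\end{equation}
Their algorithms for imaginary eigenvalues start by computing this rank, and the same criterion tells them which eigenvalues are moved off the axis by a low rank damping term.

We ask how far \eqref{ranktest} can be made quantitative. If the rank is $n$ for every $\omega$, how small can $\alpha(P)$ be, and what tolerance does a numerical rank decision need? For arbitrary real data there is no bound, by continuity. We therefore restrict the arithmetic size of the data, and we consider the most familiar model, a chain with one damper, see, e.g., \cite{TruV25,Ves11}. The following example shows that a short chain with harmless looking data can already be problematic.

\begin{example}\label{ex:13}{\rm
Consider $13$ masses in a row. Let the masses, the stiffnesses of the springs between neighbors, and the stiffnesses of the springs to the ground be, respectively,
\begin{gather*}
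\tfrac{16}{5},\ \tfrac45,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ \tfrac58,\ \tfrac{245}{128};\\
\tfrac{16}{25},\ 4,\ 10,\ 10,\ 10,\ 1,\ 1,\ 10,\ 10,\ 10,\ 5,\ \tfrac78;\\
\tfrac{176}{5},\ \tfrac{44}{5},\ 100,\ 91,\ 91,\ 0,\ 0,\ 0,\ 91,\ 91,\ 100,\ \tfrac{55}{8},\ \tfrac{1365}{64}.
\end{gather*}
Attach a damper to the seventh mass. We will prove that, whatever its positive viscosity, the system has no imaginary eigenvalue and $\alpha(P)<2\cdot10^{-23}$.}
\end{example}

For chains that are damped at their ends, Becker and Menegaki \cite{BecM22} have shown that the decay rate is of order $n^{-3}$ in the homogeneous case, and that an impurity or disorder can make it exponentially small. For data of bounded arithmetic size and a damper at an end, it cannot be smaller than exponential, see Proposition~\ref{prop:lower}. An interior damper leads instead to a question on eigenvalue gaps of tridiagonal matrices. For symmetric tridiagonal integer matrices with entries bounded by $h$, the best construction that we know of is that of Parlett and Lu \cite{ParL92}. It builds on an example of Wilkinson and gives a gap below $2h^{-(n-2)}$. Abrams, Landau, Pommersheim and Srivastava \cite{AbrLPS22} reached $h^{-n^2/16+o(n^2)}$ with matrices that are neither symmetric nor tridiagonal, and they left open whether symmetry forces a bound closer to that of \cite{ParL92}.

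We show that the exponential scale is not the right one, even for chains. In Section~\ref{sec:two} we obtain asymptotically stable chains with unit springs and at most $n$ masses, all equal to $1$ or $2$, for which
\[
\alpha(P)\le\exp\bigl(-cn^{3/2}/\sqrt{\log n}\bigr)
\]
for every viscosity. The same argument gives nonzero gaps of at most $(h+1)^{-cn^{3/2}/\sqrt{\log n}}$ for symmetric tridiagonal integer matrices. In Section~\ref{sec:sharp} we construct explicit chains, with springs to the ground, which show that the general lower bound $h^{-O(n^2)}$ of Section~\ref{sec:basic} has the correct order in the exponent. This is proved for $h\ge2n^4$ if $h$ is the height defined below, and for $h\ge n^{9n}$ if the masses, stiffnesses and viscosity are required to be integers not exceeding $h$.

Both constructions use the principle behind Mignotte's polynomials \cite{Mig82}, as does \cite{AbrLPS22}: an exponentially small number is raised to a high power. In a chain this cannot be done by attenuation, since the amplitude of a mode, measured on two neighboring masses, changes by a bounded factor per mass. We use cancellation instead. On each side of the damper we place a copy of a resonator that has an eigenvalue exponentially close to a rational number $\mu_0$. The two copies are joined to different chains whose dynamic stiffnesses agree to high order at $\mu_0$.

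\begin{definition}\label{def:chain}
A \emph{chain} is a polynomial \eqref{qep} with $M=\diag(m_1,\ldots,m_n)$, $D=te_pe_p^\top$ and tridiagonal $K$ given by
\[
K_{j,j+1}=K_{j+1,j}=-k_j,\qquad K_{jj}=k_{j-1}+k_j+\kappa_j,\qquad k_0=k_n=0 .
\]
The masses $m_j$, the stiffnesses $k_1,\ldots,k_{n-1}$ and the viscosity $t$ are positive. The stiffnesses $\kappa_j$ of the springs to the ground are nonnegative and not all zero. The chain has \emph{height at most $h$} if every entry of $M^{-1}K$ and $M^{-1}D$ is a fraction whose numerator and denominator have modulus at most $h$.
\end{definition}

If all masses, stiffnesses and the viscosity are integers not exceeding $h$, then the height is at most $3h$. We write $P_t$ for $P$ to display the viscosity. We denote by $e_j$ the $j$-th unit vector, by $\|\cdot\|$ the Euclidean and the spectral norm, and by $\sigma_{\min}$ the $n$-th singular value of an $n\times2n$ matrix. The margin by which the test \eqref{ranktest} certifies asymptotic stability is
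\[
\eta(P):=\min\left\{\sigma_{\min}\left(\begin{bmatrix}P_0(i\omega)&D\end{bmatrix}\right): i\omega\in\Lam(P_0)\right\}.
\]
By \eqref{ranktest}, $\eta(P)>0$ if and only if $\alpha(P)>0$. The letters $c$, $C$ and $n_0$ denote positive absolute constants.

\section{Decay rates and frequencies of subchains}\label{sec:basic}
In this section we reduce the problem to one about undamped chains, and we record the lower bounds against which the constructions are to be measured. Our first lemma is a half plane version, with a non-optimal constant, of an estimate of Davies and Simon \cite{DavS06}.

\begin{lemma}\label{lem:res}
Let $\cA\in\C^{d\times d}$ satisfy $\cA+\cA^*\le0$, and let $\omega\in\R$. Then for every unit vector $v$,
\[
\dist(i\omega,\Lam(\cA))\le\sqrt2\,d\,\|(\cA-i\omega I)v\| .
\]
\end{lemma}
\proof We may assume that $X:=(i\omega I-\cA)^{-1}$ exists and, after a unitary similarity, that it is upper triangular. We have $X+X^*=-X^*(\cA+\cA^*)X\ge0$, and hence $|x_{jl}|^2\le4|x_{jj}||x_{ll}|$ for $j<l$. Therefore
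\[
\|X\|^2\le\sum_{j\le l}|x_{jl}|^2\le2\Bigl(\sum_j|x_{jj}|\Bigr)^2\le\frac{2d^2}{\dist(i\omega,\Lam(\cA))^2}.
\]
The assertion follows from $1\le\|X\|\,\|(\cA-i\omega I)v\|$.
\eproof

Let $1<p<n$. Deleting row and column $p$ splits $M^{-1}K$ into two blocks. We denote their spectra by $\Lam_L$ and $\Lam_R$. These are the squared frequencies of the two subchains that remain when the damped mass is held fixed.

\begin{lemma}\label{lem:glue}
Consider a chain with $1<p<n$ and $\Lam_L\cap\Lam_R=\emptyset$. Let $\mu_L\in\Lam_L$, $\mu_R\in\Lam_R$ and $\delta:=|\mu_L-\mu_R|$. Then for all $t>0$,
\[
0<\alpha(P_t)\le\frac{3n\delta}{\sqrt{\mu_L}},\qquad 0<\eta(P_t)\le2\delta\|M\| .
\]
\end{lemma}
\proof Since $K>0$, zero is not an eigenvalue. If $i\omega\in\Lam(P_t)$, then by \eqref{ranktest} there is $x\ne0$ with $Kx=\omega^2Mx$ and $x_p=0$. An eigenvector of an unreduced tridiagonal matrix has no two consecutive zero entries. Thus $x_{p-1}x_{p+1}\neq0$ and $\omega^2\in\Lam_L\cap\Lam_R$, a contradiction. Hence $\alpha(P_t)$ and $\eta(P_t)$ are positive.

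Let $x_L$, $x_R$ be eigenvectors of the two blocks for $\mu_L$, $\mu_R$. Their end entries are nonzero, so they can be scaled such that $x:=[x_L^\top,0,x_R^\top]^\top$ satisfies $k_{p-1}x_{p-1}+k_px_{p+1}=0$ and $x^*Mx=1$. Then
\[
(K-\mu_LM)x=(\mu_R-\mu_L)M\,[0,0,x_R^\top]^\top,\qquad Dx=0 .
\]
With $\Omega:=(M^{-1/2}KM^{-1/2})^{1/2}$ and $y:=M^{1/2}x$, this gives $\|(\Omega^2-\mu_LI)y\|\le\delta$, and so $\|(\Omega-\sqrt{\mu_L}I)y\|\le\delta/\sqrt{\mu_L}$. The matrix
\[
\cA:=\begin{bmatrix}-M^{-1/2}DM^{-1/2}&-\Omega\\ \Omega&0\end{bmatrix}
\]
has spectrum $\Lam(P_t)$ and satisfies $\cA+\cA^*\le0$. For the unit vector $v:=[iy^\top,y^\top]^\top/\sqrt2$ we have $\|(\cA-i\sqrt{\mu_L}I)v\|\le\delta/\sqrt{\mu_L}$. Lemma~\ref{lem:res} with $d=2n$ yields the bound on $\alpha(P_t)$.

Finally, $\Omega^2$ has an eigenvalue $\omega^2$ within $\delta$ of $\mu_L$. Then $\|(\Omega^2-\omega^2I)y\|\le2\delta$, and hence $\|P_0(i\omega)x\|\le2\delta\|M\|^{1/2}\le2\delta\|M\|\,\|x\|$. Since $P_0(i\omega)$ and $D$ are Hermitian and $Dx=0$, the bound on $\eta(P_t)$ follows.
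\eproof

For a nonzero integer polynomial $\psi(z)=a\prod_j(z-z_j)$, let $\cM(\psi):=|a|\prod_j\max\{1,|z_j|\}$ be its Mahler measure. We use the two standard facts
\begin{equation}\label{mahler}
\cM(\psi)\le\max_{|z|=1}|\psi(z)|,\qquad \cM(\psi)^{-1}\le|z_j|\le\cM(\psi)\quad\text{if }z_j\ne0 .
\end{equation}
The first is a consequence of Jensen's formula. The second holds because the highest and the lowest nonzero coefficient have modulus at least $1$. Parts (a) and (b) of the next result are routine root separation estimates in the manner of \cite{Mah64}.

\begin{proposition}\label{prop:lower}
Let $P$ be a chain with $n$ masses and height at most $h$.
\begin{itemize}
\item[(a)] Every eigenvalue satisfies $(5h^4)^{-n}\le|\lam|\le(5h^4)^n$.
\item[(b)] Either $\alpha(P)=0$ or $\alpha(P)\ge(10h^4)^{-2n^2}$.
\item[(c)] If $p\in\{1,n\}$, then $\alpha(P)\ge(7h^3)^{-2n}$.
\end{itemize}
\end{proposition}
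\proof Multiply each row of $M^{-1}P(\lam)$ by the product of its at most four denominators. The row then contains at most five terms, with integer coefficients of modulus at most $h^4$. The determinant is an integer polynomial $\psi(\lam)=a\prod_{j=1}^{2n}(\lam-\lam_j)$ with $\cM(\psi)\le(5h^4)^n$, and (a) follows from \eqref{mahler}.

The coefficients of $\prod_{j<l}(z-\lam_j-\lam_l)$ are symmetric integer polynomials in the roots, of degree at most $2n-1$ in each root. Thus $\Psi(z):=a^{2n-1}\prod_{j<l}(z-\lam_j-\lam_l)$ has integer coefficients, and
\[
\cM(\Psi)\le2^{n(2n-1)}\cM(\psi)^{2n-1}\le(10h^4)^{n(2n-1)} .
\]
If $\lam$ is a nonreal eigenvalue, then $2\,\re\lam$ is a root of $\Psi$. Together with \eqref{mahler}, and with (a) for real eigenvalues, this proves (b).

For (c), let $p=1$, which is no restriction. By (a) it suffices to consider a nonreal eigenvalue $\lam$. With $\Omega$ as above and $\tau:=t/m_1\in[1/h,h]$, let $y$ be a unit vector with $(\lam^2I+\lam\tau e_1e_1^\top+\Omega^2)y=0$. Then $-2\,\re\lam=\tau|y_1|^2$ and $|\lam|^2=y^*\Omega^2y\le3h$. The entries of $\Omega^2$ next to the diagonal have moduli in $[1/h,h]$. Hence row $j$ gives $|y_{j+1}|\le7h^3\max\{|y_j|,|y_{j-1}|\}$, where $y_0:=0$. It follows that $1\le2(7h^3)^{2n-2}|y_1|^2$, which implies (c).
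\eproof

Thus an approach to $0$ or $\infty$ is at most exponentially close, and so is an approach to the imaginary axis when the damper is at an end. We now show that an interior damper behaves differently.

\section{Chains with masses 1 and 2}\label{sec:two}
We describe chains by words. A \emph{letter} is a polynomial $\tau(z)=d-mz$ with an integer $d$ and $m\in\{1,2\}$. For a word $w=\tau_1\cdots\tau_\ell$, let $J_w(z)$ be the tridiagonal matrix with diagonal $\tau_1(z),\ldots,\tau_\ell(z)$ and with $-1$ next to the diagonal. Products and powers of words denote concatenation. Set
\[
T_\tau(z):=\begin{bmatrix}\tau(z)&-1\\1&0\end{bmatrix},\qquad T_w:=T_{\tau_1}\cdots T_{\tau_\ell},\qquad \phi_w:=\det J_w .
\]
If $w'$ is $w$ without its last letter, then the three-term recurrence for $\phi_w$ gives
\begin{equation}\label{row}
r_w:=e_1^\top T_w=[\phi_w,\ -\phi_{w'}] .
\end{equation}
We have $J_w(z)=J_w(0)-zM_w$ with a diagonal matrix $M_w\ge I$. Hence the roots of $\phi_w$ are real, and whenever $\phi_w(z)\neq0$,
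\begin{equation}\label{entry}
|(J_w(z)^{-1})_{jl}|\le\frac1{\dist(z,\phi_w^{-1}(0))}\qquad\text{for all }j,l .
\end{equation}

Fix $m\in\{1,2\}$ and consider the two letters
\[
\sa:=1-z,\qquad \sbb:=-mz .
\]
If $m=2$ and $w$ is a word in $\sa,\sbb$, then $J_w(z)=K-(1+z)M$, where $K=\mathrm{tridiag}(-1,2,-1)$, the letter $\sa$ stands for a mass $1$ and the letter $\sbb$ for a mass $2$. The case $m=1$ is needed in Section~\ref{sec:gaps}.

We call $w$ \emph{neutral} if $T_w(0)=\pm I$. Since
\begin{equation}\label{relations}
T_\sa(0)^3=T_\sbb(0)^2=-I,
\end{equation}
the words $\sa^3$ and $\sbb^2$ are neutral. In the language of random polymer models, $z=0$ is a critical energy for them, see \cite{JitSS03}. The two words $\sa^3\sbb^2$ and $\sbb^2\sa^3$ will be called \emph{blocks}. Their transfer matrices equal $I$ at $z=0$, so there is an absolute constant $\gamma\ge3$ such that every word $u$ consisting of at most $N$ blocks satisfies
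\begin{equation}\label{growth}
\|T_u(z)\|\le(1+\gamma|z|)^N\le e^{\gamma N|z|},\qquad |z|\le1 .
\end{equation}

The next lemma supplies two chains that are almost indistinguishable near $z=0$. It is a matrix version of the classical counting argument for polynomials with small coefficients and a zero of high order, see \cite{BloP32,BorEK99}.

\begin{lemma}\label{lem:count}
Let $N\ge9e^{2\gamma}$, and let $k$ be the largest integer with $k^2\log_2N<N$. There are words $u\ne w$, each consisting of $N$ blocks, such that $z^k$ divides $r_u-r_w$. Moreover,
\[
W:=\det\begin{bmatrix}r_u\\ r_w\end{bmatrix}
\]
is a nonzero integer polynomial of degree less than $10N$ with $\cM(W)\le2^{20N+1}$.
\end{lemma}
\proof By \eqref{growth} and Cauchy's estimate on $|z|=1/N$, the coefficient of $z^j$ in an entry of $r_u$ is an integer of modulus at most $e^\gamma N^j$. The number of possible values of $r_u$ modulo $z^k$ is therefore at most
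\[
\prod_{j=0}^{k-1}(3e^\gamma N^j)^2=(9e^{2\gamma})^kN^{k(k-1)}\le N^{k^2}<2^N .
\]
As there are $2^N$ words, two of them give the same value.

We have $\phi_u/\phi_{u'}=\tau-\phi_{u''}/\phi_{u'}$, where $\tau$ is the last letter of $u$ and the last fraction vanishes at infinity. Thus $\phi_u/\phi_{u'}$ determines $\tau$ and $\phi_{u'}/\phi_{u''}$, and by induction it determines $u$. By \eqref{row}, $W\ne0$ and $\deg W<10N$. For $|z|=1$ the absolute row sums of $J_u(z)$ and $J_w(z)$ are at most $4$, and hence $|W(z)|\le2\cdot4^{10N}$.
\eproof

The resonator is built from two words $f$, $\bar f$ and has a growth rate $\beta$. Our main choice is
\begin{equation}\label{head1}
f:=\sa\sbb\sa\sa\sbb,\qquad \bar f:=\sbb\sa\sbb\sa\sa,\qquad\beta:=2 .
\end{equation}
In Section~\ref{sec:gaps} we also use, for an integer $h\ge3$, the words of length one and three
\begin{equation}\label{head2}
f:=(h-z),\qquad \bar f:=\sbb\,(-h-z)\,\sbb,\qquad\beta:=h-1 .
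\end{equation}
The matrix $F:=T_f(0)$ equals $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}h&-1\\1&0\end{smallmatrix}\right]$, respectively. In both cases $\bar f$ begins with $\sbb$, and direct multiplication and induction on $s\ge1$ give
\begin{equation}\label{headprop}
T_{\bar f}(0)=F^{-1},\qquad (F^s)_{11}\ge\beta^s,\qquad (F^s)_{21}\ge1 .
\end{equation}

\begin{lemma}\label{lem:amplify}
Let $u,w,k,W$ be as in Lemma~\ref{lem:count}, and let $f,\bar f,\beta$ be as in \eqref{head1} or \eqref{head2}. For $s\ge1$ and a possibly empty neutral word $\xi$ in $\sa,\sbb$, consider
\[
L:=u\,f^s\bar f^s\,\xi,\qquad R:=w\,f^s\bar f^s\,\xi,
\]
and let $\ell$ be their common length. Then there are roots $z_L$ of $\phi_L$ and $z_R$ of $\phi_R$ with
\[
0<|z_L|\le\beta^{-s},\qquad |z_L-z_R|\le2\beta^{3\ell-sk}.
\]
Every common root of $\phi_L$ and $\phi_R$ is a nonzero real root of $W$.
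\end{lemma}
\proof The word $L$ is neutral, so $\phi_L(0)=\pm1$. Write $L=L_1\sbb L_2$ with $L_1:=uf^s$, and let $j$ be the position of the displayed letter $\sbb$. Then $T_{L_1}(0)=F^s$ and $T_{L_2}(0)=\pm T_\sbb(0)^{-1}F^{-s}$. Since $e_1^\top T_\sbb(0)^{-1}=e_2^\top$ and $(F^{-s})_{21}=-(F^s)_{21}$, Cramer's rule and \eqref{headprop} give
\[
|(J_L(0)^{-1})_{jj}|=|\phi_{L_1}(0)\phi_{L_2}(0)|=(F^s)_{11}(F^s)_{21}\ge\beta^s .
\]
By \eqref{entry} there is a root $z_L$ with $0<|z_L|\le\beta^{-s}$.

With the nowhere vanishing vector $y(z):=T_{f^s\bar f^s\xi}(z)e_1$ we have
\begin{equation}\label{pair}
\phi_L=r_uy,\qquad\phi_R=r_wy .
\end{equation}
Hence $z^k$ divides $\phi_R-\phi_L$. On $|z|=1$ the absolute row sums of $J_L$ and $J_R$ are at most $\beta+4\le\beta^3$. The maximum principle, applied to $(\phi_R-\phi_L)/z^k$, shows that
\[
|\phi_R(z_L)|\le2\beta^{3\ell}|z_L|^k\le2\beta^{3\ell-sk}.
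\]
The $(1,\ell)$ entry of $J_R(z)^{-1}$ is $1/\phi_R(z)$. By \eqref{entry}, $\phi_R$ therefore has a root within $|\phi_R(z_L)|$ of $z_L$. The last assertion follows from \eqref{pair} and $\phi_L(0)\ne0$.
\eproof

For asymptotic stability, $\phi_L$ and $\phi_R$ must have no common root at all. We achieve this by a suitable choice of $\xi$.

\begin{lemma}\label{lem:escape}
Let $m=2$, let $z\neq0$ be real and let $r\ne0$ be a real row vector. For every integer $q\ge1$, at most $q$ pairs $(j,l)\in\{1,\ldots,q\}^2$ satisfy $r\,T_\sbb(z)^{2j}\,T_\sa(z)^{3l}e_1=0$.
\end{lemma}
\proof Let $\mathcal T$ be the set of algebraic integers all of whose conjugates lie in the interval $(-2,2)$. Let $T=\left[\begin{smallmatrix}\tau&-1\\1&0\end{smallmatrix}\right]$ with real $\tau\notin\mathcal T$, and let $y\ne0$ be a real vector that is not an eigenvector of $T$. We claim that no two of the vectors $y,Ty,T^2y,\ldots$ are parallel. Otherwise some power $T^d$, $d\ge1$, acts as the same real scalar on the basis $y,Ty$, so that $T^d=\pm I$. As $T$ is not scalar, $\tau=\zeta+\zeta^{-1}$ with a root of unity $\zeta\neq\pm1$, and then $\tau\in\mathcal T$. This proves the claim. Thus a nonzero row vector annihilates at most one of these vectors. Note also that $e_1$ and $e_2$ are never eigenvectors of a matrix of this form.

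If $1-z\notin\mathcal T$, then the claim for $T_\sa(z)$ and $e_1$ shows that for each $j$ there is at most one $l$.

Now let $1-z\in\mathcal T$. Then $z$ is a nonzero algebraic integer with all conjugates in $(-1,3)$. They cannot all lie in $(-1,1)$, because their product is a nonzero integer. Hence $-2z\notin\mathcal T$. Suppose that $y:=T_\sa(z)^{3l}e_1\in\Q(z)^2$ is an eigenvector of $T_\sbb(z)$. Its eigenvalue lies in $\Q(z)$, so $z^2-1$ is a square in this totally real field. All conjugates of $z$ then lie in $[1,3)$, and those of $z-2$ lie in $[-1,1)$. Taking the product again, we find $z=2$ or $z=1$. In the first case $z^2-1=3$ is not a square in $\Q$. In the second case $y\in\{\pm e_1,\pm e_2\}$. Both are contradictions. Hence the claim applies to $T_\sbb(z)$ and $y$, and for each $l$ there is at most one $j$.
\eproof

We can now combine the lemmas.

\begin{theorem}\label{thm:two}
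For every $n\ge n_0$ there is a chain with at most $n$ masses, each equal to $1$ or $2$, with $K=\mathrm{tridiag}(-1,2,-1)$ and with the damper at the middle mass, such that for all $t>0$
\[
0<\alpha(P_t)\le\exp\Bigl(-\frac{c\,n^{3/2}}{\sqrt{\log n}}\Bigr),\qquad
0<\eta(P_t)\le\exp\Bigl(-\frac{c\,n^{3/2}}{\sqrt{\log n}}\Bigr).
\]
\end{theorem}
\proof Let $m=2$ and $N:=\lfloor(n-1)/130\rfloor$. Take $u,w,k,W$ from Lemma~\ref{lem:count}, the words \eqref{head1}, and $s:=N$. Consider $\xi:=\sbb^{2j}\sa^{3l}$ with $1\le j,l\le10N$, which is neutral by \eqref{relations}. For each nonzero real root $z$ of $W$, Lemma~\ref{lem:escape} with $r=r_{uf^s\bar f^s}(z)$ shows that $\phi_L(z)=0$ for at most $10N$ pairs $(j,l)$. There are fewer than $10N$ such roots, so for some pair $\phi_L$ vanishes at none of them. By Lemma~\ref{lem:amplify}, $\phi_L$ and $\phi_R$ then have no common root.

The words $L$ and $R$ have length $\ell\le5N+10N+50N=65N$. The chain described by $L\,\sa\,R$ thus has at most $n$ masses. With the damper at the middle mass, we have $\Lam_L=1+\phi_L^{-1}(0)$ and $\Lam_R=1+\phi_R^{-1}(0)$. These sets are disjoint, and they contain points $\mu_L\ge1/2$ and $\mu_R$ with
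\[
|\mu_L-\mu_R|\le2^{1-N(k-195)},\qquad k\ge\sqrt{N/\log_2N}-1 .
\]
For large $n$ the assertion follows from Lemma~\ref{lem:glue}.
\eproof

For $t=1$ these chains have height at most $2$, so Proposition~\ref{prop:lower} gives $\alpha(P_1)\ge e^{-Cn^2}$. We do not know the true exponent for this class. The next result shows that a better choice of blocks in Lemma~\ref{lem:count} could at most remove the logarithm. It is analogous to the bound for polynomials in \cite{BorEK99} and is not used elsewhere.

\begin{proposition}\label{prop:limit}
If $u\ne w$ consist of $N$ blocks each and $z^k$ divides $r_u-r_w$, then $k\le C\sqrt N$.
\end{proposition}
\proof We may assume $k\ge1$. We have $k\le5N$, since $r_u\ne r_w$. Transfer matrices have determinant $1$, so we may delete common final blocks and assume that the last letters of $u$ and $w$ differ. The function $G_u:=\phi_{u'}/\phi_u$ is the last diagonal entry of $J_u^{-1}$ and maps the upper half plane into itself, and so does $G_w$. There the analytic function
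\[
E:=\frac{G_u-i}{G_u+i}-\frac{G_w-i}{G_w+i}=\frac{2i\,(1/G_w-1/G_u)}{(1+i/G_u)(1+i/G_w)}
\]
satisfies $|E|\le2$ and $|E|\le2|G_u-G_w|=2|W/(\phi_u\phi_w)|$, with $W$ defined as in Lemma~\ref{lem:count}.

We have $1/G_u=\tau-G_{u'}$, where $\tau$ is the last letter of $u$, and $|G_{u'}(4i)|\le1/4$ by \eqref{entry}. The same holds for $w$. The values of $\sa$ and $\sbb$ at $4i$ have modulus at most $8$ and differ by at least $1$. Hence $|E(4i)|\ge1/100$.

Put $\rho:=k/(2\gamma N)\le1$. By \eqref{growth}, $|W|\le e^k$ on $|z|=\rho$. Since $z^k$ divides $W$, we get $|W|\le e^{-k}$ for $|z|\le y_0:=e^{-2}\rho$. The polynomial $\phi_u$ has only real roots, so $|\phi_u(iy)|\ge|\phi_u(0)|=1$ for real $y$, and likewise for $\phi_w$. Thus $|E|\le2e^{-k}$ on the slit $(0,iy_0]$. The conformal map $z\mapsto\sqrt{z^2+y_0^2}$ shows that, in the slit upper half plane, this slit has harmonic measure $\frac2\pi\arcsin(y_0/4)\ge y_0/(2\pi)$ at $4i$. The maximum principle for $\log|E|$ gives $1/100\le2\exp(-ky_0/(2\pi))$, and hence $k^2\le C^2N$.
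\eproof

\subsection{Eigenvalue gaps of tridiagonal integer matrices}\label{sec:gaps}
With $m=1$ the construction applies to the standard eigenvalue problem. For large $n$ it improves on \cite{ParL92} for every $h$, and it excludes a lower bound of the form $h^{-O(n)}$ even for tridiagonal matrices.

\begin{theorem}\label{thm:gap}
For all integers $n\ge n_0$ and $h\ge1$ there is a symmetric tridiagonal $n\times n$ integer matrix, with diagonal entries in $[-h,h]$ and off-diagonal entries in $\{0,1\}$, that has two distinct eigenvalues at distance at most
\[
(h+1)^{-c\,n^{3/2}/\sqrt{\log n}} .
\]
For $h=1$ all entries can be taken in $\{0,1\}$.
\end{theorem}
\proof Let $m=1$, $N:=\lfloor n/450\rfloor$ and $s:=22N$, and let $\xi$ be empty. Apply Lemma~\ref{lem:amplify} with \eqref{head1} if $h\le2$ and with \eqref{head2} otherwise. Then $\beta\ge\sqrt{h+1}$ and $\ell\le225N$. Since $0<|z_L|\le2^{-22N}<\cM(W)^{-1}$, it follows from \eqref{mahler} that $W(z_L)\neq0$. Hence
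\[
0<|z_L-z_R|\le2\beta^{-N(22k-675)} .
\]
The numbers $z_L$ and $z_R$ are eigenvalues of $\diag(J_L(0),J_R(0),0_{n-2\ell})$. A diagonal similarity with entries $\pm1$ changes the off-diagonal entries $-1$ into $1$.
\eproof

Note that this matrix is reducible, with the two close eigenvalues in different blocks. In the chain of Theorem~\ref{thm:two}, the two blocks are connected through the damped mass.

\section{Chains that attain the quadratic exponent}\label{sec:sharp}
If the height may grow polynomially with $n$, then the counting argument can be replaced by two explicit chains with $N$ masses in total whose dynamic stiffnesses agree to order $N$. They represent Pad\'e approximants of the square root. The representation of rational approximants of the square root by three-point schemes is known from optimal finite difference grids \cite{IngDK00}. The identity that we need is a form of the classical continued fraction for $\tan N\theta$ in terms of $\tan\theta$, see \cite[Section~4.25]{DLMF}. We include a proof.

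For an integer $N\ge2$ set $r:=\lfloor N/2\rfloor$ and
\begin{equation}\label{cj}
c_0:=N,\qquad c_j:=\frac{N^2-j^2}{4j^2-1},\quad j=1,\ldots,N .
\end{equation}
Define
\[
B_N:=\begin{bmatrix}c_1+c_2&-c_2\\-c_3&c_3+c_4&\ddots\\&\ddots&\ddots&-c_{2r-2}\\&&-c_{2r-1}&c_{2r-1}+c_{2r}\end{bmatrix}\in\R^{r\times r}
\]
and
\[
\chi_N(\nu):=\det(B_N+\nu I),\qquad S_N(\nu):=c_0-c_0c_1\,e_1^\top(B_N+\nu I)^{-1}e_1 .
\]

\begin{lemma}\label{lem:pade}
For $N\ge2$ we have $\chi_N(\nu)\ge1$ for all $\nu\ge0$, $S_N(1)=1$, and
\begin{equation}\label{contact}
S_{N+1}(\nu)-S_N(\nu)=\frac{(\nu-1)^N}{\chi_N(\nu)\chi_{N+1}(\nu)} .
\end{equation}
\end{lemma}
\proof With $(x)_l:=x(x+1)\cdots(x+l-1)$, set $q_{N+1}:=0$ and
\[
q_j(y):=\sum_{0\le2l\le N-j}\frac{(N-j)!\;y^{N-j-2l}}{(N-j-2l)!\,4^l\,l!\,(j+\frac12)_l},\qquad j=0,\ldots,N .
\]
Since $4^ll!(\frac12)_l=(2l)!$ and $4^ll!(\frac32)_l=(2l+1)!$, we have
\[
2q_0=(y+1)^N+(y-1)^N,\qquad 2Nq_1=(y+1)^N-(y-1)^N .
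\]
Furthermore,
\begin{equation}\label{rec}
q_{j-1}=yq_j+c_jq_{j+1},\qquad j=1,\ldots,N .
\end{equation}
This is clear for $j=N$. For $d:=N-j\ge1$, compare the coefficients of $y^{d+1-2l}$ and divide by $d!/\bigl((d+1-2l)!\,4^l\,l!\,(j+\frac12)_l\bigr)$. What remains is the identity
\[
(d+1)\frac{2j+2l-1}{2j-1}=(d+1-2l)+\frac{2l(d+2j)}{2j-1}.
\]

Let $\nu=y^2$. Eliminating the odd indices from \eqref{rec} gives
\[
q_{2j-2}=(\nu+c_{2j-1}+c_{2j})q_{2j}-c_{2j}c_{2j+1}q_{2j+2},\qquad j=1,\ldots,r,
\]
where the last term is absent for $j=r$. Thus $q_{2j}/q_{2r}$ is the trailing principal minor of order $r-j$ of $B_N+\nu I$. Here $q_{2r}=1$ for even $N$ and $q_{2r}=y$ for odd $N$. In particular, $\chi_N=q_0/q_{2r}$ is a polynomial in $\nu$ with positive integer coefficients, which proves the first assertion. Moreover,
\[
S_N=N\,\frac{q_0-c_1q_2}{q_0}=\frac{Nyq_1}{q_0}=y\,\frac{(y+1)^N-(y-1)^N}{(y+1)^N+(y-1)^N},
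\]
so $S_N(1)=1$. If we subtract the last expressions for $N+1$ and $N$, then the numerator is $4y(y^2-1)^N$ and the product of the denominators is $4y\chi_N\chi_{N+1}$. This is \eqref{contact}.
\eproof

We now describe the chain. For integers $s,g\ge2$, let $H$ be the symmetric tridiagonal $s\times s$ matrix with diagonal $1,1+g^2,\ldots,1+g^2$ and with $-g$ next to the diagonal. Then $H=ZZ^\top$, where $Z$ is unit lower bidiagonal with subdiagonal entries $-g$. Therefore
\begin{equation}\label{Hinv}
\det H=1,\qquad (H^{-1})_{11}=\|Z^{-1}e_1\|^2\ge g^{2(s-1)} .
\end{equation}
Consider the tridiagonal matrix
\begin{equation}\label{AN}
A_N:=\begin{bmatrix}H+gI+(N-1)e_se_s^\top&-c_0\,e_se_1^\top\\-c_1\,e_1e_s^\top&B_N+(g+1)I\end{bmatrix}
\end{equation}
and the mass matrix
\[
M_N:=\diag(I_s,\widehat m_1,\ldots,\widehat m_r),\qquad \widehat m_0:=1,\quad \widehat m_j:=\widehat m_{j-1}\,\frac{c_{2j-2}}{c_{2j-1}} .
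\]
Then $M_NA_N$ is symmetric with negative entries next to the diagonal. The row sums of $A_N$ are $1$ in row $1$, $g^2-g+1$ in rows $2,\ldots,s-1$, $g^2$ in row $s$, and $g+1$ in the remaining rows, with an additional $c_{2r}\ge0$ in the last row.

For $n\ge7$ set
\begin{equation}\label{sN}
s:=\lceil n/4\rceil,\qquad N:=n-1-2s,
\end{equation}
so that $s\ge2$ and $2\le N\le n/2-1$. Place the system with mass matrix $M_N$ and stiffness matrix $M_NA_N$, in reversed order, to the left of a unit mass. Place the corresponding system for $N+1$ to its right. The unit mass carries the damper, has no spring to the ground, and is joined to both neighbors by unit springs. These two springs account for the first row sums of $A_N$ and $A_{N+1}$. The other row sums, multiplied by the masses, are springs to the ground. We obtain a chain $\mathcal C(n,g)$ with $2s+N+1=n$ masses and
\[
\Lam_L=\Lam(A_N),\qquad\Lam_R=\Lam(A_{N+1}).
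\]

\begin{theorem}\label{thm:sharp}
Let $n\ge7$ and $g\ge2$ be integers, let $s,N$ be as in \eqref{sN}, and set
\[
\varepsilon:=g^{-2(s-1)N}\le g^{-(n-4)(n-5)/4}.
\]
The chain $\mathcal C(n,g)$ has the following properties.
\begin{itemize}
\item[(a)] For all $t>0$, we have $0<\alpha(P_t)\le3n\varepsilon/\sqrt{g-1}$ and $0<\eta(P_t)\le2\varepsilon\|M\|$.
\item[(b)] If $g\ge n^2$ and $t=1$, then its height is at most $2g^2$.
\item[(c)] After multiplication by a common factor, all masses and stiffnesses are integers not exceeding $n^{8n}g^2$.
\end{itemize}
\end{theorem}
\proof The bound on $\varepsilon$ follows from $s-1\ge(n-4)/4$ and $N\ge(n-5)/2$.

(a) Write $\mu=g-z$ and $\nu=1+z$. The lower right block of $A_N-\mu I$ is $B_N+\nu I$, and its Schur complement is
\[
X_N(z):=H+zI+(S_N(\nu)-1)e_se_s^\top .
\]
Let $\Delta_j(z)$ be the leading principal minor of order $j$ of $H+zI$, and let $\pi_N:=S_N\chi_N$, which is a polynomial. We obtain the polynomial identity
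\begin{equation}\label{det}
\det(A_N-\mu I)=\chi_N(\nu)\bigl(\Delta_s(z)-\Delta_{s-1}(z)\bigr)+\pi_N(\nu)\Delta_{s-1}(z),
\end{equation}
and the same with $N+1$ in place of $N$. By their three-term recurrence, $\Delta_s$ and $\Delta_{s-1}$ have no common root. At a common eigenvalue of $A_N$ and $A_{N+1}$, \eqref{det} and \eqref{contact} therefore give
\[
0=\chi_N\pi_{N+1}-\chi_{N+1}\pi_N=z^N .
\]
But $X_N(0)=H$ and $B_N+I$ are nonsingular, so $z=0$ does not give an eigenvalue. Hence $\Lam_L\cap\Lam_R=\emptyset$.

By \eqref{Hinv}, the $(1,1)$ entry of $(A_N-gI)^{-1}$ is $(H^{-1})_{11}\ge g^{2(s-1)}$. The matrix $A_N$ is symmetrized by a diagonal similarity, which preserves this entry. Thus it has an eigenvalue $\mu_L=g-z_*$ with $|z_*|\le g^{-2(s-1)}<1$.

Since $\nu_*:=1+z_*>0$, the matrices $B_N+\nu_*I$ and $B_{N+1}+\nu_*I$ are nonsingular by Lemma~\ref{lem:pade}. In particular, there is a unit vector $x\in\R^s$ with $X_N(z_*)x=0$. Extend $x$ to a vector $\widetilde x$ for which the lower block of $(A_{N+1}-\mu_LI)\widetilde x$ vanishes. The upper block is then
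\[
X_{N+1}(z_*)x=\bigl(S_{N+1}(\nu_*)-S_N(\nu_*)\bigr)x_se_s,
\]
and by Lemma~\ref{lem:pade} its norm is at most $|z_*|^N\le\varepsilon$. The matrix $A_{N+1}$ is self-adjoint in the inner product defined by $M_{N+1}$, whose leading block is $I_s$. In the corresponding norm, $\widetilde x$ has length at least $1$ and the residual has length at most $\varepsilon$. Hence $A_{N+1}$ has an eigenvalue $\mu_R$ with $|\mu_L-\mu_R|\le\varepsilon$. As $\mu_L\ge g-1$, Lemma~\ref{lem:glue} proves (a).

(b) Let $N'\in\{N,N+1\}$, so that $N'\le n/2$, and let $c_j$ be given by \eqref{cj} for $N'$. The numerators and denominators of the $c_j$ are at most $n^2$. The same holds for
\[
c_{2j-1}+c_{2j}=\frac{2N'^2-8j^2+4j+1}{(4j-3)(4j+1)},\qquad 1\le j\le N'/2 .
\]
After adding $g+1$, the numerator is at most $(g+2)n^2\le2g^2$. All other entries of $M^{-1}K$ and $M^{-1}D$ are integers of modulus at most $g^2+g+N'\le2g^2$.

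(c) Let
\[
Q:=\prod_{N'\in\{N,N+1\}}\ \prod_{j=1}^{N'-1}(N'^2-j^2)(4j^2-1)\le n^{4(n-3)} .
\]
Each of the numbers $\widehat m_l$, $l\ge1$, and $\widehat m_lc_{2l}$, $l\ge0$, is zero or has the form $N'\prod_{j=1}^{N'-1}c_j^{\epsilon_j}$ with $\epsilon_j\in\{-1,0,1\}$. Multiplied by $Q$, it is an integer not exceeding $nQ^2$. These numbers include the masses and the connecting springs of the two outer parts. A spring to the ground in these parts is a sum of at most $g+2\le g^2$ of them. All remaining masses and stiffnesses are integers not exceeding $g^2$. Since $nQ^2\le n^{8n}$, the factor $Q$ has the asserted property.
\eproof

Our next result determines the least positive decay rate up to a constant factor in the exponent.

\begin{corollary}\label{cor:sharp}
Let $n\ge7$.
\begin{itemize}
\item[(a)] If $h\ge2n^4$, then the least positive decay rate $\alpha_{\min}$ among all chains with $n$ masses and height at most $h$ satisfies
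\[
(10h^4)^{-2n^2}\le\alpha_{\min}\le3n\,(h/4)^{-(n-4)(n-5)/8}.
\]
\item[(b)] If $h\ge n^{9n}$, then the least positive decay rate $\alpha_{\min}'$ among all chains with $n$ masses whose masses, stiffnesses and viscosity are integers not exceeding $h$ satisfies
\[
(810h^4)^{-2n^2}\le\alpha_{\min}'\le3n\,h^{-(n-4)(n-5)/80}.
\]
\end{itemize}
In particular, for $n\ge n_0$ and $h$ in these ranges, both quantities are $h^{-\Theta(n^2)}$.
\end{corollary}
\proof The lower bounds are Proposition~\ref{prop:lower}(b) for the heights $h$ and $3h$. For the upper bound in (a), apply Theorem~\ref{thm:sharp} with $g:=\lfloor\sqrt{h/2}\rfloor$, so that $g\ge n^2$ and $h/4\le g^2\le h/2$. For (b), take $g:=\lfloor h^{1/18}\rfloor\ge h^{1/20}$, so that $n^{8n}g^2\le h$. Scale the chain as in Theorem~\ref{thm:sharp}(c) and give it viscosity $1$. Its spectrum is that of $\mathcal C(n,g)$ with $t=1/Q$, and the bound in Theorem~\ref{thm:sharp}(a) holds for all $t>0$.
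\eproof

\subsection{Consequences for rank decisions}
We first return to the example from the introduction.

\begin{example}{\rm
For $n=13$ we have $s=N=4$. The numbers $c_0,\ldots,c_4$ in \eqref{cj} are $4,5,\frac45,\frac15,0$ for $N=4$, and $5,8,\frac75,\frac{16}{35},\frac17$ for $N=5$. They give
\[
S_4(\nu)=\frac{4\nu^2+4\nu}{\nu^2+6\nu+1},\qquad S_5(\nu)=\frac{5\nu^2+10\nu+1}{\nu^2+10\nu+5},
\]
with the masses $\frac45,\frac{16}5$ and $\frac58,\frac{245}{128}$, respectively. The chain of Example~\ref{ex:13} is $\mathcal C(13,10)$, and $\varepsilon=10^{-24}$. By Theorem~\ref{thm:sharp}(a),
\[
0<\alpha(P_t)\le1.3\cdot10^{-23},\qquad 0<\eta(P_t)\le2\cdot10^{-24}\,\|M\|\qquad\text{for all }t>0 .
\]
After multiplication by $3200$, all masses and stiffnesses are integers of at most six digits. They can thus be stored exactly in double precision, whereas $\eta(P_t)/\|M\|$ is far below the unit roundoff.}
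\end{example}

\begin{remark}{\rm
Suppose that the rank in \eqref{ranktest} is determined by discarding the singular values below $\mathrm{tol}\cdot\|M\|$. Even with exact frequencies and exact singular values, Theorem~\ref{thm:two} shows that a correct answer for all chains with unit springs and at most $n$ masses $1$ and $2$ requires
\[
\log(1/\mathrm{tol})\ge c\,n^{3/2}/\sqrt{\log n},\qquad n\ge n_0 .
\]
For all chains of height at most $h$, where $h\ge2n^4$, Theorem~\ref{thm:sharp} requires $\log(1/\mathrm{tol})\ge c\,n^2\log h$. With a larger tolerance, the methods of \cite[Section~4.1]{AlaMT25} split off an undamped pair from an asymptotically stable system. This does not make their output useless, since the pair is undamped for a nearby system. Nor is it a lower bound for exact computation, where $\Lam_L\cap\Lam_R=\emptyset$ can be tested by a polynomial greatest common divisor.}
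\end{remark}

\section{Conclusion}
The rank condition for purely imaginary eigenvalues admits no quantitative version on the exponential scale, even for chains with one damper, unit springs and masses $1$ and $2$. For chains of height at most $h$, with springs to the ground allowed and $h\ge2n^4$, the best possible lower bound on a positive decay rate is $h^{-\Theta(n^2)}$. In contrast, the distance of the spectrum from $0$, and the decay rate for a damper at an end, are at least $h^{-O(n)}$. For masses $1$ and $2$, unit springs and unit viscosity, we have located the least positive decay rate only between $\exp(-Cn^2)$ and $\exp(-cn^{3/2}/\sqrt{\log n})$. Its order remains open.

\begin{thebibliography}{99}
\bibitem{AbrLPS22} A.~Abrams, Z.~Landau, J.~Pommersheim, and N.~Srivastava. On eigenvalue gaps of integer matrices. arXiv:2212.07032, 2022.

\bibitem{AlaMT25} R.~Alam, V.~Mehrmann, and N.~Truhar. Structure-preserving deflation of critical eigenvalues in quadratic eigenvalue problems associated with damped mass-spring systems. arXiv preprint, 2025.

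\bibitem{BecM22} S.~Becker and A.~Menegaki. The optimal spectral gap for regular and disordered harmonic networks of oscillators. {\em J. Funct. Anal.}, 282, 2022.

\bibitem{BloP32} A.~Bloch and G.~P\'olya. On the roots of certain algebraic equations. {\em Proc. London Math. Soc. (2)}, 33:102--114, 1932.

\bibitem{BorEK99} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. {\em Proc. London Math. Soc. (3)}, 79:22--46, 1999.

\bibitem{DavS06} E.~B. Davies and B.~Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. {\em J. Approx. Theory}, 141:189--213, 2006.

\bibitem{IngDK00} D.~Ingerman, V.~Druskin, and L.~Knizhnerman. Optimal finite difference grids and rational approximations of the square root. I. Elliptic problems. {\em Comm. Pure Appl. Math.}, 53:1039--1066, 2000.

\bibitem{JitSS03} S.~Jitomirskaya, H.~Schulz-Baldes, and G.~Stolz. Delocalization in random polymer models. {\em Comm. Math. Phys.}, 233:27--48, 2003.

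\bibitem{Mah64} K.~Mahler. An inequality for the discriminant of a polynomial. {\em Michigan Math. J.}, 11:257--262, 1964.

\bibitem{Mig82} M.~Mignotte. Some useful bounds. In {\em Computer Algebra}, pages 259--263. Springer, 1982.

\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. {\em NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{ParL92} B.~Parlett and T.-T. Lu. Minimum eigenvalue separation. Technical report, Department of Mathematics, University of California, Berkeley, 1992.

\bibitem{TruV25} N.~Truhar and K.~Veseli\'c. Damping optimization of discrete mechanical systems -- rod/string model. arXiv:2505.15640, 2025.

\bibitem{Ves11} K.~Veseli\'c. {\em Damped Oscillations of Linear Systems}. Lecture Notes in Mathematics 2023. Springer, 2011.
\end{thebibliography}

\end{document}
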